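\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Fc}{\mathcal F_c(\mathbb R^p)}
\newcommand{\X}{\mathcal X}
\newcommand{\Sy}{\mathcal S}
\newcommand{\E}{\mathrm E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\Lim}{Lim}
\DeclareMathOperator{\sgn}{sgn}

\title{An impossibility theorem for simplicial-type depths\\ of fuzzy random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
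The known simplicial depths for fuzzy sets fall short of the definitions of semilinear and geometric depth. We show that no choice of simplex corrects this without a loss of continuity. Consider any depth given by the expectation of a bounded non-negative kernel of finitely many observations. Suppose that, on the class of continuous $F$-symmetric fuzzy random variables, it is translation invariant, decreases along rays from the center, vanishes at infinity, and is continuous in the fuzzy set for an $L^r$-type metric with $r<\infty$. We prove that it is identically zero on that class. This holds in every dimension and for every number of observations. An analogous theorem for pointwise symmetric random functions needs neither invariance nor continuity. For fuzzy sets continuity cannot be omitted: we construct a simplicial depth that is both semilinear and geometric on the same class.
\end{abstract}

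\section{Introduction}

A statistical depth ranks the elements of a space from central to outlying with respect to a distribution. Liu's simplicial depth \cite{Liu} does so by a simple experiment: draw $p+1$ observations in $\R^p$ and record whether they surround the point. Since the experiment uses a fixed number of observations, the depth has an unbiased estimator, which is a U-statistic. For absolutely continuous symmetric distributions it also has the four properties later singled out by Zuo and Serfling \cite{ZS}. Two of them are in conflict in this paper.
\begin{itemize}
\item \emph{Monotonicity.} Moving away from the center along a ray never increases the depth.
\item \emph{Vanishing at infinity.} Moving far enough makes the depth arbitrarily small.
\end{itemize}

Gonz\'alez-De La Fuente, Nieto-Reyes and Ter\'an \cite{GNT1} adapted the four properties to fuzzy sets, obtaining the notions of semilinear and geometric depth. In \cite{GNT2} they introduced pseudosimplices and three fuzzy versions of simplicial depth. The naive version vanishes at infinity, and its maximality and monotonicity were not settled there. The other two are monotone for continuous $F$-symmetric variables, but they do not vanish at infinity. It is natural to suspect the pseudosimplex, and to hope that another notion of simplex, a weighting of the simplices or a larger number of vertices would deliver both properties.

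The same difficulty is familiar from the band and modified band depths for functional data \cite{LPR}; see \cite{NRB,GN} for the properties of these and other proposals. Recently, Liu, Zhang and Chen \cite{LZC} reweighted the bands and obtained vanishing at infinity together with monotonicity along vertical shifts. The negative results known to us concern particular depths. Examples are the degeneracy phenomena in \cite{CC,KZ} and the failure of monotonicity for lens depth \cite{GNF}. On the positive side, the fuzzy Tukey and projection depths are semilinear and geometric \cite{GNT1,GNT3}, and the former is upper semicontinuous \cite{GNT4}. These two, however, are defined by optimizing over directions and levels, and not by an experiment on finitely many observations.

We treat all such experiments at once. A depth has \emph{order $k$} if it is the expectation of a $[0,1]$-valued kernel of $k$ independent observations. Throughout, properties are required on the class of continuous $F$-symmetric variables, as in \cite[Theorem 5.2]{GNT2}. For translation invariant depths that are monotone from the center, we prove the following.
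\begin{itemize}
\item Perturb the support function of the center on many disjoint sets, one at a time and by arbitrarily large amounts. The number of perturbations that lower the depth by more than $\eps$ is bounded in terms of $k$ and $\eps$ only (Theorem \ref{main1}).
\item If the depth also satisfies one of two weak semicontinuity conditions, then for each $\eps>0$ there are rays along which it stays forever within $\eps$ of its maximum (Theorem \ref{main2}). Hence it cannot be semilinear or geometric unless it is zero.
\end{itemize}
Thus the failure exhibited in \cite[Example 5.3]{GNT2} is shared by every such depth, already for fuzzy numbers. Without semicontinuity the situation changes. We construct a simplicial depth of order $p+7$ that is semilinear, and geometric for the $\rho_r$ metrics with $1<r<\infty$, on the same class (Theorem \ref{main3}).

The first result resembles the bound of Nisan and Szegedy \cite{NS} on the block sensitivity of a polynomial in terms of its degree. The difference is that a depth of finite order is polynomial in the \emph{distribution}, whereas we bound its sensitivity in the \emph{fuzzy set}, on which the kernel may depend in any way. Monotonicity provides the link between the two arguments. The proof borrows two standard devices: the second moment method for hiding a sparse set of coordinates \cite{IS}, and F{\o}lner's nearly translation invariant distributions.

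Section \ref{prelim} fixes the notation, and Section \ref{finite} introduces depths of finite order. The negative results are stated in Section \ref{negative}. Section \ref{examples} contains the new simplicial depth and other examples that delimit those results. A discussion follows in Section \ref{discussion}, and the proofs are collected in Section \ref{proofs}.

\section{Notation and preliminaries}\label{prelim}

\subsection{Fuzzy sets, arithmetics and metrics}

We write $\Fc$ for the class of functions $A:\R^p\to[0,1]$ whose levels $A_\alpha=\{A\ge\alpha\}$, $\alpha\in(0,1]$, and closed support $A_0$ are non-empty, compact and convex. Its elements are called fuzzy sets, and $\mathrm I_K$ is the indicator of $K$. A fuzzy set is determined by its support function
$$s_A(u,\alpha)=\sup_{y\in A_\alpha}\langle u,y\rangle .$$
Unless stated otherwise, $s_A$ is regarded as a function on $\Theta=\mathbb S^{p-1}\times[0,1]$. We equip $\Theta$ with the product $\mu$ of the uniform probability on the sphere and the Lebesgue measure. For $\lambda\ge0$ and a non-singular matrix $M$,
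\begin{equation}\label{arith}
s_{A+\lambda B}=s_A+\lambda s_B,\qquad s_{MA}(u,\alpha)=s_A(M^Tu,\alpha).
\end{equation}
Moreover, $s_A(u,\alpha)\to s_A(u,0)$ as $\alpha\downarrow0$.

For $r\in[1,\infty)$, let $\rho_r(A,B)$ be the $L^r(\mu)$ norm of $s_A-s_B$. For $r\in[1,\infty]$, let $d_r(A,B)$ be the $L^r[0,1]$ norm of the Hausdorff distance between $A_\alpha$ and $B_\alpha$. Then $\rho_r\le d_r\le d_\infty$.

\subsection{Symmetry and depth}

A fuzzy random variable $\X$ is an $\Fc$-valued mapping whose levels are random compact sets. We identify it with its distribution, and write $\X_1,\X_2,\dots$ for independent copies. It is \emph{continuous} if no $s_\X(u,\alpha)$ has atoms. It is \emph{$F$-symmetric} with center $A$ if, for each $(u,\alpha)\in\Theta$, the real variable $s_\X(u,\alpha)$ is symmetric about $s_A(u,\alpha)$. Let $\Sy$ be the class of all continuous $F$-symmetric fuzzy random variables.

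For $D:\Fc\times\Sy\to[0,\infty)$, the properties of \cite{GNT1} are as follows. They are required for all $\X\in\Sy$, all fuzzy sets $B,C,B_n$, and every maximizer $A$ of $D(\cdot;\X)$.
\begin{itemize}
\item[\bf P1.] $D(MB+C;M\X+C)=D(B;\X)$ for every non-singular $M$.
\item[\bf P2.] The center of $\X$ maximizes $D(\cdot;\X)$.
\item[\bf P3a.] $D((1-\lambda)A+\lambda B;\X)\ge D(B;\X)$ for $\lambda\in[0,1]$.
\item[\bf P3b.] $D(B;\X)\ge D(C;\X)$ if $d(A,C)=d(A,B)+d(B,C)$.
\item[\bf P4a.] $D(A+\lambda B;\X)\to0$ as $\lambda\to\infty$, if $B\ne\mathrm I_{\{0\}}$.
\item[\bf P4b.] $D(B_n;\X)\to0$ if $d(B_n,A)\to\infty$.
\end{itemize}
A depth is \emph{semilinear} if it has P1, P2, P3a and P4a. It is \emph{geometric} for the metric $d$ if it has P1, P2, P3b and P4b. Each $d_r$ and $\rho_r$ is a norm of $s_A-s_B$, so for these metrics P3b implies P3a and P4b implies P4a.

\section{Depths of finite order}\label{finite}

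\begin{definition}
A mapping $D:\Fc\times\Sy\to[0,1]$ has \emph{order $k$} if
$$D(B;\X)=\E\,h(B;\X_1,\dots,\X_k)$$
for some $h:\Fc^{k+1}\to[0,1]$ that is measurable in its last $k$ arguments. It has \emph{finite order} if it has order $k$ for some $k$.
\end{definition}

Up to a constant factor, these are the depths having a bounded non-negative unbiased estimator for some sample size; compare \cite{Halmos}. They include the Type A depths of \cite{ZS}, whose kernel indicates whether $B$ belongs to a set built from the observations.

The pseudosimplex generated by $A_1,\dots,A_k$ consists of the fuzzy sets $B$ for which
\begin{equation}\label{between}
\min_i s_{A_i}(u,\alpha)\le s_B(u,\alpha)\le\max_i s_{A_i}(u,\alpha)
\end{equation}
holds on all of $\Theta$. In \cite{GNT2}, $k=p+1$. The kernel of the naive simplicial depth $D_{nS}$ is the indicator of the pseudosimplex. The kernel of the modified simplicial depth $D_{mS}$ is the $\mu$-measure of the set where \eqref{between} holds. Both depths have order $p+1$. The third proposal, $D_{FS}$, is an infimum over directions of depths of order $p+1$, and is not covered by our definition.

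Of P1, P2 and P3a, the negative results use only two consequences, again required for all $\X\in\Sy$ and $B,C\in\Fc$.
\begin{itemize}
\item[\bf (TI)] \emph{Translation invariance.} $D(B+C;\X+C)=D(B;\X)$.
\item[\bf (MC)] \emph{Monotonicity from the center.} If $A$ is the center of $\X$ and $\lambda\in[0,1]$, then $D((1-\lambda)A+\lambda B;\X)\ge D(B;\X)$.
\end{itemize}
Taking $\lambda=0$ shows that (MC) implies P2.

Fuzzy sets cannot be subtracted, but (TI) allows us to speak of the depth of an arbitrary displacement from the center. Let $\mathbb V=\{s_B-s_C:B,C\in\Fc\}$, a linear space of functions on $\Theta$. For $\X\in\Sy$ with center $A$, put
$$\Phi_\X(s_B-s_C)=D(A+B;\X+C).$$
This is well defined. Indeed, $s_B-s_C=s_{B'}-s_{C'}$ means $B+C'=B'+C$, and by (TI) both candidate values equal $D(A+B+C';\X+C+C')$. Note that $\Phi_\X(s_B-s_A)=D(B;\X)$. Under (MC) we have $\Phi_\X\le\Phi_\X(0)=D(A;\X)$.

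Finally we describe the continuity that will be needed. For $\gamma\in(0,1)$, let
$$\mathcal B_\gamma=\{C\in\Fc: C_\alpha=\{0\}\text{ for all }\alpha>\gamma\}.$$
Adding an element of $\mathcal B_\gamma$ to a fuzzy set enlarges only its levels up to $\gamma$. For $C\in\mathcal B_\gamma$ and $\beta\in(0,\gamma)$, let $C^{[\beta]}$ be the fuzzy set with levels $C_\alpha$ for $\alpha\le\beta$ and $\{0\}$ for $\alpha>\beta$. Its support function is $s_C\one_{\{\alpha\le\beta\}}$. The next conditions are understood for all $\X\in\Sy$, $B\in\Fc$, $\gamma\in(0,1)$ and $C\in\mathcal B_\gamma$.
\begin{itemize}
\item[\bf (C1)] $\liminf_{\beta\downarrow0}D(B+C^{[\beta]};\X)\ge D(B;\X)$.
\item[\bf (C2)] $\limsup_{\beta\downarrow0}D(B;\X+C^{[\beta]})\le D(B;\X)$.
\end{itemize}
As $\beta\downarrow0$, $C^{[\beta]}\to\mathrm I_{\{0\}}$ in every $d_r$ and $\rho_r$ with $r<\infty$. So (C1) follows from lower semicontinuity in the fuzzy set for any one of these metrics. Likewise, (C2) follows from upper semicontinuity in the distribution for the corresponding weak convergence.

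\section{Properties of monotone depths of finite order}\label{negative}

Our first theorem says that a monotone depth of finite order can notice only boundedly many disjoint perturbations. It assumes no continuity, and the perturbations may have any size.

\begin{theorem}\label{main1}
For all $k\in\N$, $\lambda\in(0,1)$ and $\eps>0$ there is $m_0=m_0(k,\lambda,\eps)$ with the following property. Let $D$ have order $k$ and satisfy (TI) and (MC), and let $\X\in\Sy$. If $m\ge m_0$, $f,f_1,\dots,f_m\in\mathbb V$, and the sets $\{f_j\ne0\}$ are pairwise disjoint, then
$$\Phi_\X(f/\lambda)-\eps\le\frac1m\sum_{j=1}^m\Phi_\X(f+f_j)\le\Phi_\X(\lambda f)+\eps .$$
In particular, if $A$ is the center of $\X$ and $B_1,\dots,B_m$ are fuzzy sets such that the sets $\{s_{B_j}\ne s_A\}$ are pairwise disjoint, then
$$\frac1m\sum_{j=1}^mD(B_j;\X)\ge D(A;\X)-\eps .$$
\end{theorem}

Property P4a concerns only displacements that are themselves fuzzy sets. All of these are non-zero somewhere on the level $\alpha=0$, so they cannot be placed on disjoint ranges of levels. The role of (C1) or (C2) is to detach them from that level.

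\begin{theorem}\label{main2}
Let $p\ge1$. Let $D$ have finite order and satisfy (TI), (MC), and at least one of (C1) and (C2). Then, for every $\X\in\Sy$ with center $A$,
$$\lim_{\gamma\downarrow0}\ \inf_{C\in\mathcal B_\gamma}D(A+C;\X)=D(A;\X)=\max_{B\in\Fc}D(B;\X).$$
\end{theorem}

Each $\mathcal B_\gamma$ is a cone. So, for every $\eps>0$, the depth remains within $\eps$ of its maximum along entire rays. If P4a holds, that maximum must be zero, and we obtain the following.

\begin{corollary}\label{impossible}
Let $D$ have finite order and satisfy (C1) or (C2). For instance, let each $D(\cdot;\X)$ be continuous for some $d_r$ or $\rho_r$ with $r<\infty$. If $D$ is semilinear on $\Sy$, or geometric on $\Sy$ for any of the metrics $d_r$ or $\rho_r$, then $D$ is identically zero on $\Fc\times\Sy$.
\end{corollary}

Theorem \ref{main2} also bears on the properties of $D_{nS}$ that were left aside after \cite[Theorem 5.5]{GNT2}.

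\begin{corollary}\label{naive}
For every $p\ge1$, the naive simplicial depth fails at least one of P2 and P3a on $\Sy$. The same is true with any number $k\ge p+1$ of generators.
\end{corollary}

Even without continuity, the depth cannot vanish at infinity uniformly over the translates of a variable, unless it is zero for that variable.

\begin{corollary}\label{uniform}
Let $D$ have finite order and satisfy (TI) and (MC), and let $\X\in\Sy$ have center $A$. There are fuzzy sets $B_n,C_n$ such that the $\rho_1$-distance from $B_n$ to the center of $\X+C_n$ tends to infinity, while $D(B_n;\X+C_n)\to D(A;\X)$.
\end{corollary}

In a linear space of functions, disjoint displacements are directly available, and the statement becomes simpler. Let $\Sy'$ be the class of random elements $X$ of $C[0,1]$ for which there is $x_0\in C[0,1]$ such that each $X(t)$ is atomless and symmetric about $x_0(t)$.

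\begin{theorem}\label{functional}
Let $D(x;X)=\E\,h(x;X_1,\dots,X_k)$ with $0\le h\le1$. Assume that for all $X\in\Sy'$ and $f\in C[0,1]\setminus\{0\}$, the function $\lambda\mapsto D(x_0+\lambda f;X)$ is non-increasing on $[0,\infty)$ and tends to zero. Then $D$ is identically zero on $C[0,1]\times\Sy'$.
\end{theorem}

Thus no bounded reweighting of bands gives a non-trivial depth on $C[0,1]$ that both vanishes at infinity and is monotone along all rays for all laws in $\Sy'$.

\section{A semilinear and geometric simplicial depth}\label{examples}

\subsection{The construction}

A fuzzy set can only escape to infinity if its support does. We exploit this by adding two tests at the level $\alpha=0$, in opposite directions. To obtain affine invariance, the direction is chosen from the data.

Here support functions are evaluated at all $v\in\R^p$. Let $F_{v,\alpha}$ be the distribution function of $s_\X(v,\alpha)$, and for $v\ne0$ put
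$$\phi_\X(B;v,\alpha)=2F_{v,\alpha}(s_B(v,\alpha))\,\bigl[1-F_{v,\alpha}(s_B(v,\alpha))\bigr].$$
For continuous $\X$, this is the probability that $s_B(v,\alpha)$ lies between $s_{\X_1}(v,\alpha)$ and $s_{\X_2}(v,\alpha)$. In other words, it is a univariate simplicial depth. From $p+1$ observations, define $g_i=s_{\X_{i+1}}(\cdot,0)-s_{\X_1}(\cdot,0)$ and
$$\kappa(v)=\max_{1\le i\le p}\ \sup_{y\in\R^p}|g_i(y+v)-g_i(y)|.$$
This is a symmetrized form of Demyanov's difference of convex sets \cite{RA}. We show in Section \ref{proofs} that $\kappa$ is almost surely a norm. Given $\kappa$, let $V$ be uniform on its unit ball.

\begin{definition}
The \emph{anchored simplicial depth} of $B$ with respect to $\X\in\Sy$ is
$$D_{aS}(B;\X)=\E\Bigl[\phi_\X(B;V,0)\,\phi_\X(B;-V,0)\int_0^1\phi_\X(B;V,\alpha)\,d\alpha\Bigr].$$
\end{definition}

\begin{theorem}\label{main3}
The depth $D_{aS}$ has order $p+7$ and equals $1/8$ at the center of every $\X\in\Sy$. On $\Sy$ it satisfies P1, P2, P3a and P4a. It satisfies P3b for $\rho_r$ with $1<r<\infty$, and P4b for all the metrics $d_r$ and $\rho_r$. Each $D_{aS}(\cdot;\X)$ is $d_\infty$-continuous.
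\end{theorem}

So the continuity hypothesis of Corollary \ref{impossible} can be neither removed nor replaced by $d_\infty$-continuity in the fuzzy set.

\begin{remark}
For $p\ge2$ one should not expect P1 from a uniformly distributed direction, since $u\mapsto M^Tu/\|M^Tu\|$ does not preserve the uniform law. This affects the assertion about P1 for $D_{mS}$ in \cite[Theorem 5.2]{GNT2}. Let $\X=\mathrm I_{\{Z\}}$ with $Z$ standard Gaussian, $B=\mathrm I_{\{e_1\}}$, and $M=\operatorname{diag}(\eps,1,\dots,1)$. Then $D_{mS}(MB;M\X)\to1-2^{-p}$ as $\eps\downarrow0$, whereas $D_{mS}(B;\X)<1-2^{-p}$. Translation invariance of $D_{mS}$ is not affected.
\end{remark}

\subsection{The other hypotheses}

We use the fuzzy Tukey depth of \cite{GNT1} and two further depths, of orders three and two:
\begin{align*}
D_{FT}(B;\X)&=\inf_{(u,\alpha)\in\Theta}\min\bigl\{\Pb(s_\X(u,\alpha)\le s_B(u,\alpha)),\ \Pb(s_\X(u,\alpha)\ge s_B(u,\alpha))\bigr\},\\
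D_{wS}(B;\X)&=\E\int_\Theta\frac{(s_B-s_{\X_1})^2}{\rho_2(B,\X_1)^2}\,\phi_\X(B;\cdot)\,d\mu,\\
D_{\angle}(B;\X)&=\pi^{-1}\,\E\,\angle(s_{\X_1}-s_B,\ s_{\X_2}-s_B).
\end{align*}
The angle is taken in $L^2(\mu)$. The last depth is a Gaussian form of the integrated dual depth of Cuevas and Fraiman \cite{CF}. Following \cite{GNT3}, call $\X$ \emph{functionally symmetric} about $A$ if $s_\X-s_A$ and $s_A-s_\X$ have the same distribution in $L^2(\mu)$.

\begin{proposition}\label{sharp}
The following depths satisfy (TI) and are positive at the center of every functionally symmetric $\X\in\Sy$.
\begin{enumerate}
\item[(i)] $D_{FT}$ satisfies (MC), P4a and (C2).
\item[(ii)] $D_{mS}$ has finite order and satisfies (MC), (C1) and (C2).
\item[(iii)] $D_{wS}$ has finite order, is $\rho_2$-continuous in the fuzzy set, and satisfies P2 and P4b for $\rho_2$.
\item[(iv)] $D_\angle$ has finite order, is $\rho_2$-continuous in the fuzzy set, and satisfies P4b for $\rho_2$. It satisfies the inequality in (MC) for every functionally symmetric $\X\in\Sy$.
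\end{enumerate}
\end{proposition}

Parts (i) and (ii) show that finite order and vanishing at infinity are both needed for the impossibility. By (iii), monotonicity cannot be weakened to maximality at the center. By (iv), it matters that $F$-symmetry constrains only the one-dimensional marginals of the support function.

\section{Discussion}\label{discussion}

The contrast between $D_{nS}$ and $D_{mS}$ does not come from the pseudosimplex. Among non-zero translation invariant depths of finite order that satisfy (C1) or (C2), monotonicity from the center of $F$-symmetry excludes vanishing at infinity. Section \ref{examples} gives three ways of keeping both properties. One may give up finite order, as Tukey depth does. One may ask for monotonicity only under functional symmetry. Or one may give a special role to the level $\alpha=0$, as $D_{aS}$ does. The price of the last option is that points with arbitrarily small membership can change the depth substantially.

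Some questions remain. Our proof gives no explicit value for $m_0$. We do not know whether (TI) can be omitted from Theorem \ref{main2}. Nor do we know whether (C1) can be replaced by upper semicontinuity in the fuzzy set alone, which is the property established for Tukey depth in \cite{GNT4}.

\section{Proofs}\label{proofs}

The total variation distance between two probabilities is the supremum of their difference over events. We write $\Lim$ for the limit of a bounded family of real numbers along an ultrafilter. It always exists, is linear and preserves inequalities. On infinite subsets of $\N$ we use non-principal ultrafilters, so that $\Lim$ extends the ordinary limit.

We begin with a standard second moment bound; see \cite{IS} for the method.

\begin{lemma}\label{hide}
Let $\pi,\pi'$ be probabilities on a finite set with $\pi'\le R\pi$, and let $S$ be a uniform $n$-subset of $\{1,\dots,N\}$. Given $S$, let $Z_1,\dots,Z_N$ be independent, with law $\pi'$ on $S$ and $\pi$ elsewhere. Then the law of $(Z_1,\dots,Z_N)$ is within total variation distance $\Delta_R(n,N)=n\sqrt{R^n/N}$ of $\pi^{\otimes N}$.
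\end{lemma}

\begin{proof}
Let $\ell=d\pi'/d\pi$, so that $\int\ell\,d\pi=1$ and $\int\ell^2d\pi\le R$. The likelihood ratio is $L(z)=\E\prod_{i\in S}\ell(z_i)$. If $S'$ is an independent copy of $S$, then
$$\int L^2\,d\pi^{\otimes N}\le\E R^{|S\cap S'|}\le1+R^n\,\Pb(S\cap S'\ne\emptyset)\le1+R^nn^2/N.$$
The Cauchy--Schwarz inequality applied to $|L-1|$ gives the result.
\end{proof}

The main work is in a finite-dimensional statement. Below, $e_j$ is the $j$th unit vector of $\R^m$, $\one_S=\sum_{j\in S}e_j$, and $\delta_z$ is the point mass at $z$.

\begin{proposition}\label{core}
For all $k\in\N$, $\lambda\in(0,1)$ and $\eps>0$ there is $m_0$ such that the following holds for $m\ge m_0$. Let $H:\R\times\R^m\times(\R^m)^k\to[0,1]$ be any function. For finitely supported probabilities $P$ on $\R^m$, put
$$\Psi(b,a;P)=\int H(b,a;\cdot)\,dP^{\otimes k}.$$
Assume that, whenever $\mathbf c\in\R^m$ and the $j$th marginal of $P$ is symmetric about $\mathbf c_j$ for every $j$,
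\begin{equation}\label{mono}
\Psi\bigl(\theta b,\mathbf c+\theta(a-\mathbf c);P\bigr)\ge\Psi(b,a;P)\qquad(b\in\R,\ a\in\R^m,\ 0\le\theta\le1).
\end{equation}
Then
\begin{equation}\label{goal}
\Psi(1/\lambda,0;\delta_0)-\eps\le\frac1m\sum_{j=1}^m\Psi(1,e_j;\delta_0)\le\Psi(\lambda,0;\delta_0)+\eps .
\end{equation}
\end{proposition}

The plan is to place an atom at the origin inside a noisy distribution, whose center we steer on random groups of coordinates. The kernel cannot locate a small group within a much larger one. This lets us chain \eqref{mono} across different distributions, in one direction towards the largest depth and in the other towards the smallest. Polynomial extrapolation then shows that these two extremes coincide.

\begin{proof}
Suppose the statement is false. Then for each $m$ in an infinite set $\mathbb M$ there is $\Psi_m$ satisfying \eqref{mono} but not \eqref{goal}. Fix non-principal ultrafilters on $\mathbb M$ and on $\N$. On the family of non-empty finite sets $T\subset\R$, fix an ultrafilter containing $\{T:T\supseteq T_0\}$ for each finite $T_0$.

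\medskip\noindent\emph{Step 1. Test distributions.}
Let $Q_T$ be the law of $\sum_{y\in T}N_y\,y$, where the $N_y$ are independent and uniform on $\{-|T|,\dots,|T|\}$. It has finite support, is symmetric about $0$, and charges $0$ and every $y\in T$. For $y\in T$, its reflection about $y/2$ is its translate by $y$. That translate is within total variation distance $\eta_T=1/(2|T|+1)$ of $Q_T$. Note that $\Lim_T\eta_T=0$.

Fix $w\in(0,1/8]$ until Step 5. A \emph{type} $\tau$ is either a pair $(c,t)\in\R\times[1/8,1/4]$, whose center is $c$, or the symbol $*$, whose center is $0$. To each type we attach a random probability $\Gamma_\tau$ on $\R$. We set $\Gamma_*=Q_T$, and
$$\Gamma_{(c,t)}=\begin{cases}
(\delta_0+Q_T)/2&\text{with probability }2(t-w)/(1-w),\\
(\delta_{2c}+Q_T)/2&\text{with probability }2t/(1-w),\\
Q_T&\text{with probability }(1+w-4t)/(1-w).
\end{cases}$$

For disjoint $S,J\subseteq\{1,\dots,m\}$ and types $\tau,\tau'$ with centers $c,c'$, let $P_{S,J}^{\tau,\tau'}$ be the law of the following vector. With probability $w$ it is $0$. Otherwise, draw $\Gamma_\tau$ and $\Gamma_{\tau'}$ independently. Given them, draw the coordinates independently, from $\Gamma_\tau$ on $S$, from $\Gamma_{\tau'}$ on $J$, and from $Q_T$ elsewhere. When $J=\emptyset$ we write $P_S^\tau$.

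A coordinate in a group of type $(c,t)$ has law $t(\delta_0+\delta_{2c})+(1-2t)Q_T$. Every other coordinate has law $w\delta_0+(1-w)Q_T$. Suppose that $2c,2c'\in T$, and put $P=P_{S,J}^{\tau,\tau'}$ and $\mathbf c=c\one_S+c'\one_J$. Then the marginal $P_j$ is at some distance $\eta_j\le\eta_T$ from its reflection $\hat P_j$ about $\mathbf c_j$. Define probabilities
$$P_j'=\frac{(\hat P_j-P_j)^++(\eta_T-\eta_j)\delta_{\mathbf c_j}}{\eta_T},\qquad
\tilde P=\frac{P+\eta_T\,P_1'\otimes\dots\otimes P_m'}{1+\eta_T}.$$
The $j$th marginal of $\tilde P$ is proportional to $\max(P_j,\hat P_j)+(\eta_T-\eta_j)\delta_{\mathbf c_j}$, which is symmetric about $\mathbf c_j$. Also, $\tilde P^{\otimes k}$ is within $k\eta_T$ of $P^{\otimes k}$. Hence \eqref{mono} holds for $P$ and $\mathbf c$ up to an additive error $2k\eta_T$.

For $x,v>0$ and $0\le n\le m$, let
$$g_{T,n,m}(x,v,\tau)=\E\,\Psi_m\Bigl(\frac1x,\frac vx\one_S;P_S^\tau\Bigr),$$
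where $S$ is a uniform $n$-subset. A \emph{state} is a quadruple $\sigma=(x,v,\tau,n)$ with $x,v>0$ and $n\in\{0,1,\infty\}$. We call $x$ its position. Its value is
$$G(\sigma)=\begin{cases}
\Lim_T\Lim_m g_{T,n,m}(x,v,\tau)&\text{if }n\in\{0,1\},\\
\Lim_T\Lim_{l}\Lim_m g_{T,l,m}(x,v,\tau)&\text{if }n=\infty .
\end{cases}$$

\medskip\noindent\emph{Step 2. Comparing states.}
Let $\sigma=(x,v,\tau,n)$ and $\sigma'=(x',v',\tau',\infty)$ be states whose types have centers $c$ and $c'$. Assume that
\begin{equation}\label{move}
v'=v+c(x'-x)=c'(x'-x).
\end{equation}
We claim that $G(\sigma')\ge G(\sigma)$ if $x'>x$, and $G(\sigma')\le G(\sigma)$ if $x'<x$.

Take $T\supseteq\{2c,2c'\}$ and integers $0\le l<l'\le m$. Let $(S,J)$ be uniform among the disjoint pairs with $|S|=l$ and $|S\cup J|=l'$. Consider the points
$$z=\Bigl(\frac1x,\frac vx\one_S\Bigr),\qquad z'=\Bigl(\frac1{x'},\frac{v'}{x'}\one_{S\cup J}\Bigr),\qquad z_0=(0,c\one_S+c'\one_J).$$
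By \eqref{move},
$$x(z-z_0)=\bigl(1,(v-cx)\one_S-c'x\one_J\bigr)=x'(z'-z_0).$$
Suppose that $x'>x$. Then $z'$ lies on the segment from $z_0$ to $z$, and Step 1 gives
\begin{equation}\label{approx}
\E\,\Psi_m(z';P_{S,J}^{\tau,\tau'})\ge\E\,\Psi_m(z;P_{S,J}^{\tau,\tau'})-2k\eta_T .
\end{equation}

Arrange the $k$ observations as the rows of a $k\times m$ matrix. Condition on which rows were declared to be $0$, and on the measures $\Gamma_\tau,\Gamma_{\tau'}$ drawn for each remaining row. These choices are independent of $(S,J)$. Given them and $(S,J)$, the columns are independent. They have one law $\pi_1$ on $S$, one law $\pi_2$ on $J$, and one law $\pi_0$ elsewhere.

Each $\pi_i$ is a product over the rows. The factor is $\delta_0$ for a row declared to be $0$. For any other row, the factor has the same support as $Q_T$ and dominates $Q_T/2$. Therefore $\pi_i\le R\pi_j$ for all $i,j$, where $R=(2/q_T)^k$ and $q_T$ is the mass of the smallest atom of $Q_T$.

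The point $z$ depends only on $S$. Given $S$, the set $J$ is a uniform subset of the complement of $S$. By Lemma \ref{hide} we may replace $\pi_2$ by $\pi_0$ on $J$, which gives
$$\bigl|\E\,\Psi_m(z;P_{S,J}^{\tau,\tau'})-g_{T,l,m}(x,v,\tau)\bigr|\le\Delta_R(l'-l,m-l).$$
The point $z'$ depends only on $S\cup J$. Given this union, $S$ is a uniform subset of it. Replacing $\pi_1$ by $\pi_2$ on $S$ gives
$$\bigl|\E\,\Psi_m(z';P_{S,J}^{\tau,\tau'})-g_{T,l',m}(x',v',\tau')\bigr|\le\Delta_R(l,l').$$
Together with \eqref{approx}, these yield
$$g_{T,l',m}(x',v',\tau')\ge g_{T,l,m}(x,v,\tau)-\Delta_R(l'-l,m-l)-\Delta_R(l,l')-2k\eta_T .$$
Apply $\Lim_m$ and then $\Lim_{l'}$. As $R$ depends only on $T$ and $k$, this removes the two $\Delta$ terms. Next put $l=n$ if $n$ is finite, and apply $\Lim_l$ otherwise. Finally apply $\Lim_T$. We obtain $G(\sigma')\ge G(\sigma)$. If $x'<x$, then $z$ and $z'$ exchange roles in \eqref{approx}, and the same two estimates give $G(\sigma')\le G(\sigma)$.

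Now let $\sigma_0=(x_0,v_0,\tau_0,n_0)$ be any state, with center $c_0$. Let $x>0$ be different from $x_0$, and let $v>\max\{0,v_0+c_0(x-x_0)\}$. Put
$$\theta=\frac{v_0}{v-c_0(x-x_0)}\in(0,1),\quad x_1=x_0+\theta(x-x_0),\quad c_1=\frac v{x-x_0},\quad c=\frac v{x-x_1}.$$
Relation \eqref{move} holds from $\sigma_0$ to $(x_1,\theta v,(c_1,1/4),\infty)$. It also holds from the latter state to $(x,v,(c,t),\infty)$, for every $t$. We have thus shown:
\begin{itemize}
\item[($\dagger$)] For every sufficiently large $v$ there is $c$ such that, for all $t\in[1/8,1/4]$, the value $G(x,v,(c,t),\infty)$ is at least $G(\sigma_0)$ if $x>x_0$, and at most $G(\sigma_0)$ if $x<x_0$.
\end{itemize}

\medskip\noindent\emph{Step 3. Extrapolation in $t$.}
Let $\Pi_y$ be the product measure with factors $(\delta_y+Q_T)/2$ on $S$ and $Q_T$ elsewhere. Then
$$P_S^{(c,t)}=w\delta_0+2(t-w)\Pi_0+2t\,\Pi_{2c}+(1+w-4t)Q_T^{\otimes m}.$$
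This is affine in $t$. At $t=0$ it is a signed measure that does not depend on $c$. So $g_{T,l,m}(x,v,(c,t))$ is a polynomial in $t$ of degree at most $k$, whose constant term does not depend on $c$.

Fix distinct $t_0,\dots,t_k\in[1/8,1/4]$. By Lagrange interpolation there are $\ell_0,\dots,\ell_k$ such that $q(0)=\sum_i\ell_iq(t_i)$ for every polynomial $q$ of degree at most $k$. In particular $\sum_i\ell_i=1$. Passing to the limits, we find that
\begin{equation}\label{free}
\sum_{i=0}^k\ell_i\,G(x,v,(c,t_i),\infty)\quad\text{does not depend on }c .
\end{equation}

\medskip\noindent\emph{Step 4. At most positions, all states have the same value.}
Let $U(x)$ be the supremum of $G$ over the states with position less than $x$. Let $L(x)$ be the infimum of $G$ over the states with position greater than $x$. Both are non-decreasing functions from $(0,\infty)$ to $[0,1]$, so both are continuous outside a countable set $E_w$.

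Fix $x\notin E_w$. If $\sigma$ has position $x$, then $L(x')\le G(\sigma)\le U(x'')$ whenever $x'<x<x''$. By continuity,
\begin{equation}\label{sandwich}
L(x)\le G(\sigma)\le U(x).
\end{equation}
Let $\eta>0$. Choose a state with position less than $x$ and value greater than $U(x)-\eta$. Choose another with position greater than $x$ and value less than $L(x)+\eta$. Apply ($\dagger$) to both with one large $v$, and use \eqref{sandwich}. We obtain $c_+$ and $c_-$ such that, for all $t\in[1/8,1/4]$,
$$|G(x,v,(c_+,t),\infty)-U(x)|\le\eta,\qquad|G(x,v,(c_-,t),\infty)-L(x)|\le\eta .$$
By \eqref{free}, $|U(x)-L(x)|\le2\eta\sum_i|\ell_i|$. Hence $U(x)=L(x)$, and by \eqref{sandwich} all states with position $x$ have the same value. In particular,
\begin{equation}\label{same}
G(x,1,*,0)=G(x,1,*,1)\qquad(x\notin E_w).
\end{equation}

\medskip\noindent\emph{Step 5. Extrapolation in $w$.}
For every $w\in[0,1]$, let $P_{T,w}=w\delta_0+(1-w)Q_T^{\otimes m}$ and
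\begin{align*}
K_0(x,w)&=\Lim_T\Lim_m\Psi_m(1/x,0;P_{T,w}),\\
K_1(x,w)&=\Lim_T\Lim_m\frac1m\sum_{j=1}^m\Psi_m(1/x,e_j/x;P_{T,w}).
\end{align*}
Both are polynomials in $w$ of degree at most $k$, because the interpolation formula passes to the limits. For $w\in(0,1/8]$ we have $P_S^*=P_{T,w}$ for every $S$, so $K_0$ and $K_1$ are the two sides of \eqref{same}.

Use $k+1$ distinct values of $w$ in $(0,1/8]$. For all $x$ outside a countable set, the two polynomials agree at these values, and therefore $K_0(x,1)=K_1(x,1)$. By \eqref{mono} with $P=\delta_0$, both $K_0(\cdot,1)$ and $K_1(\cdot,1)$ are non-decreasing. They agree at some point of $(\lambda,1)$ and at some point of $(1,1/\lambda)$. It follows that
$$K_0(\lambda,1)\le K_1(1,1)\le K_0(1/\lambda,1).$$
Since $P_{T,1}=\delta_0$, this implies that \eqref{goal} holds for some $m\in\mathbb M$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
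Take $m_0$ from Proposition \ref{core}. Let $h$ be the kernel of $D$ and $A$ the center of $\X$. Write each of $f,f_1,\dots,f_m$ as a difference of two support functions, and let $C$ be the sum of the $2m+2$ fuzzy sets involved. If $N\ge\max\{|b|,|a_1|,\dots,|a_m|\}$, then
$$Ns_C+bf+\sum_ja_jf_j$$
is a non-negative combination of support functions. It is therefore the support function of a fuzzy set $W_N(b,a)$. Define
$$H(b,a;z_1,\dots,z_k)=\Lim_N\E\,h\bigl(A+W_N(b,a);\X_1+W_N(0,z_1),\dots,\X_k+W_N(0,z_k)\bigr).$$
Let $P$ be finitely supported, let $\xi$ have law $P$ and be independent of $\X$, and put $\mathcal Y_N=\X+W_N(0,\xi)$ for large $N$. As $\Lim$ commutes with finite sums,
$$\Psi(b,a;P)=\Lim_N D(A+W_N(b,a);\mathcal Y_N)$$
whenever $\mathcal Y_N\in\Sy$ for large $N$.

Suppose that each $\xi_j$ is symmetric about $\mathbf c_j$. At any given $(u,\alpha)$, at most one $f_j$ is non-zero. So for some $j$,
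$$s_{\mathcal Y_N}(u,\alpha)=s_\X(u,\alpha)+Ns_C(u,\alpha)+\xi_jf_j(u,\alpha).$$
This is a sum of independent symmetric variables, one of which is atomless. Thus $\mathcal Y_N\in\Sy$, with center $A+W_N(0,\mathbf c)$. Moreover,
$$(1-\theta)\bigl(A+W_N(0,\mathbf c)\bigr)+\theta\bigl(A+W_N(b,a)\bigr)=A+W_N\bigl(\theta b,\mathbf c+\theta(a-\mathbf c)\bigr).$$
Hence (MC) gives \eqref{mono}. Finally, $\Psi(b,a;\delta_0)=\Phi_\X(bf+\sum_ja_jf_j)$, so \eqref{goal} is the first assertion. The second is the case $f=0$, $f_j=s_{B_j}-s_A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Write $\Phi=\Phi_\X$. We first show that, for each $C\in\mathcal B_\gamma$, there is $a\in\{1,2\}$ with
\begin{equation}\label{detach}
\limsup_{\beta\downarrow0}\Phi\bigl(a\,s_C\one_{\{\alpha>\beta\}}\bigr)\le\Phi(s_C).
\end{equation}
Under (C2) this holds with $a=1$, because $\Phi(s_C\one_{\{\alpha>\beta\}})=D(A+C;\X+C^{[\beta]})$.

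Assume (C1), put $f=2s_C$, and suppose that \eqref{detach} fails for $a=2$. Then there are $\eps>0$ and a set $Z\subset(0,\gamma)$ accumulating at $0$ such that
$$\Phi(f\one_{\{\alpha>\beta\}})>\Phi(f/2)+\eps\qquad(\beta\in Z).$$
For $\beta\in Z$, apply (C1) to the fuzzy set $A+2C$, the variable $\X+(2C)^{[\beta]}$ and the perturbations $(2C)^{[\beta']}$. For all sufficiently small $\beta'$ we get
$$\Phi\bigl(f-f\one_{\{\beta'<\alpha\le\beta\}}\bigr)>\Phi(f/2)+\eps .$$
We can therefore choose $\beta_1>\beta_2>\cdots$ in $Z$ such that $\Phi(f+f_j)>\Phi(f/2)+\eps$ for all $j$, where $f_j=-f\one_{\{\beta_{j+1}<\alpha\le\beta_j\}}\in\mathbb V$. This contradicts the upper bound in Theorem \ref{main1} with $\lambda=1/2$. So \eqref{detach} holds.

The infimum in the statement is at most $\Phi(0)$, and it does not decrease as $\gamma\downarrow0$. Suppose its limit is less than $\Phi(0)-\eps$ for some $\eps>0$. Start with $\gamma_1=1/2$. Given $\gamma_j$, choose $C_j\in\mathcal B_{\gamma_j}$ with $\Phi(s_{C_j})<\Phi(0)-\eps$. By \eqref{detach}, there are $\gamma_{j+1}\in(0,\gamma_j)$ and $f_j\in\mathbb V$, vanishing outside $\{\gamma_{j+1}<\alpha\le\gamma_j\}$, such that $\Phi(f_j)<\Phi(0)-\eps$. This contradicts the lower bound in Theorem \ref{main1} with $f=0$.
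\end{proof}

\begin{proof}[Proof of Corollary \ref{naive}]
Let $D$ be the naive depth with $k\ge p+1$ generators. It satisfies (TI) by \eqref{arith}. Let $\Omega_\beta$ be the event that \eqref{between} holds, with $A_i=\X_i$, for all $u$ and all $\alpha>\beta$. Then $D(B;\X+C^{[\beta]})\le\Pb(\Omega_\beta)$. Since support functions are continuous at $\alpha=0$, we have $\Pb(\Omega_\beta)\downarrow D(B;\X)$ as $\beta\downarrow0$. So (C2) holds.

Let $\X=\mathrm I_{\{Z\}}$ with $Z$ standard Gaussian. Its center $\mathrm I_{\{0\}}$ has positive depth, since the convex hull of $k$ copies of $Z$ contains $0$ with positive probability. If $C\ne\mathrm I_{\{0\}}$, then $s_C(u,\alpha)\ne0$ at some point of $\Theta$. Looking at \eqref{between} at that point shows that $D(\lambda C;\X)\to0$. Thus the conclusion of Theorem \ref{main2} fails, and so (MC) fails.
\end{proof}

\begin{proof}[Proof of Corollary \ref{uniform}]
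Let $f_n=n2^{n+1}\one_{\{2^{-n-1}<\alpha\le2^{-n}\}}$. This is a difference $s_{C_n'}-s_{C_n}$, where the levels of $C_n'$ and $C_n$ are centered balls or $\{0\}$. We have $\Phi_\X\le\Phi_\X(0)$, and Theorem \ref{main1} with $f=0$ applies to every subsequence of $(f_n)$. Hence $\Phi_\X(f_n)\to\Phi_\X(0)$. Take $B_n=A+C_n'$. Then $D(B_n;\X+C_n)=\Phi_\X(f_n)$ and $\rho_1(B_n,A+C_n)=n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{functional}]
Fix $X\in\Sy'$ and $\eps>0$, and let $m=m_0(k,1/2,\eps)$. Choose non-zero $f_1,\dots,f_m\in C[0,1]$ with disjoint supports, scaled so that $D(x_0+f_j;X)\le\eps$ for each $j$. Put $W(a)=\sum_ja_jf_j$ and
$$H(b,a;z_1,\dots,z_k)=\E\,h\bigl(x_0+W(a);X_1+W(z_1),\dots,X_k+W(z_k)\bigr).$$
Let $\xi$ be finitely supported and independent of $X$, with each $\xi_j$ symmetric about $\mathbf c_j$. Then $X+W(\xi)\in\Sy'$, with center $x_0+W(\mathbf c)$. So \eqref{mono} holds, and \eqref{goal} gives $D(x_0;X)\le2\eps$. As $\eps$ is arbitrary and $x_0$ maximizes the depth, the result follows.
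\end{proof}

\begin{proof}[Proof that the anchored simplicial depth is well defined]
Each $g_i$ is Lipschitz and positively homogeneous. Hence
$$\kappa_i(v)=\sup_y|g_i(y+v)-g_i(y)|$$
is finite, even, subadditive and positively homogeneous. That is, it is a seminorm. It is measurable in the observations, because the supremum may be taken over rational $y$. Taking $y=0$ gives $\kappa_i(v)\ge|g_i(v)|$.

Let $L_0=\R^p$ and $L_i=L_{i-1}\cap\{\kappa_i=0\}$. These are linear subspaces. Condition on $\X_1,\dots,\X_i$, which determine $L_{i-1}$. If $L_{i-1}$ contains some $v\ne0$, then $g_i(v)\ne0$ almost surely, since $s_{\X_{i+1}}(v,0)$ is atomless. In that case $\dim L_i<\dim L_{i-1}$. So $L_p=\{0\}$ almost surely, and $\kappa$ is a norm. Consequently $V$ is well defined, and its law is absolutely continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main3}]
\ \\
\emph{Order.} Use $p+1$ observations to form $\kappa$. Replace each of the three factors $\phi_\X$ by the indicator that the relevant value of $s_B$ lies between those of a fresh pair of observations. Average over $\alpha$ and over the unit ball of $\kappa$, and set the result to $0$ if $\kappa$ is not a norm. This is a $[0,1]$-valued kernel of $p+7$ observations, with expectation $D_{aS}$.

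\medskip\noindent\emph{Property P1.} Let $\kappa'$ and $V'$ correspond to $M\X+C$. By \eqref{arith}, $\kappa'(v)=\kappa(M^Tv)$, so $M^TV'$ has the same law as $V$. Also
$$\phi_{M\X+C}(MB+C;v,\alpha)=\phi_\X(B;M^Tv,\alpha).$$
These two facts give P1.

\medskip\noindent\emph{Properties P2, P3a and P3b.} We have $\phi_\X(B;v,\alpha)\le1/2$, with equality exactly when $F_{v,\alpha}(s_B(v,\alpha))=1/2$. Equality holds everywhere if $B$ is the center. So the center attains the maximum, which is $1/8$.

If $A$ is any maximizer, then all three factors equal $1/2$ at $A$ for almost every $(V,\alpha)$. Fix such a pair. As $\lambda$ increases, each relevant value of $(1-\lambda)s_A+\lambda s_B$ moves monotonically away from a median. Hence the three non-negative factors are non-increasing in $\lambda$, and P3a follows.

For $1<r<\infty$ the space $L^r(\mu)$ is strictly convex. So $\rho_r(A,C)=\rho_r(A,B)+\rho_r(B,C)$ forces $B=(1-\lambda)A+\lambda C$ for some $\lambda\in[0,1]$. Thus P3a gives P3b.

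\medskip\noindent\emph{Properties P4a and P4b.} All the metrics are bounded by $d_\infty$, so it suffices to prove P4b for $d_\infty$. Let $d_\infty(B_n,A)\to\infty$. Every level of $B_n$ is contained in its support, so there are $y_n\in(B_n)_0$ with $\|y_n\|\to\infty$. Every subsequence has a further subsequence along which $y_n/\|y_n\|$ converges to a unit vector $e$. Along it, $s_{B_n}(v,0)\to\infty$ whenever $\langle v,e\rangle>0$, and hence $\phi_\X(B_n;v,0)\to0$. Almost surely, one of $V$ and $-V$ is such a $v$. By dominated convergence, $D_{aS}(B_n;\X)\to0$ along this subsequence, and therefore along the whole sequence.

\medskip\noindent\emph{Continuity.} Convergence in $d_\infty$ implies pointwise convergence of the support functions, also at $\alpha=0$. Each $F_{v,\alpha}$ with $v\ne0$ is continuous, so dominated convergence applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
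All four depths depend only on differences of support functions, which gives (TI).

(i) The depth $D_{FT}$ is semilinear \cite{GNT1}, and it equals $1/2$ at the center. By Fatou's lemma and the continuity of support functions at $\alpha=0$,
$$\limsup_{\alpha\downarrow0}\Pb\bigl(s_\X(u,\alpha)\le s_B(u,\alpha)\bigr)\le\Pb\bigl(s_\X(u,0)\le s_B(u,0)\bigr),$$
and likewise with $\ge$ inside the probabilities. So the infimum defining $D_{FT}(B;\X)$ is the limit, as $\beta\downarrow0$, of the infimum restricted to $\alpha>\beta$. The restricted infimum is an upper bound for $D_{FT}(B;\X+C^{[\beta]})$. This proves (C2).

(ii) Let $F=F_{u,\alpha}(s_B(u,\alpha))$. For continuous $\X$,
$$D_{mS}(B;\X)=\int_\Theta\bigl[1-F^{p+1}-(1-F)^{p+1}\bigr]\,d\mu .$$
The integrand decreases as $F$ moves away from $1/2$. This gives (MC), as in \cite{GNT2}, and the value $1-2^{-p}$ at the center. Adding $C^{[\beta]}$ to either argument changes the depth by at most $\beta$, which gives (C1) and (C2).

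(iii) Almost surely $\X_1\ne B$, and then the weight in the definition of $D_{wS}$ is a probability density on $\Theta$. So $D_{wS}\le1/2$, with equality at the center. If $B_n\to B$ in $\rho_2$, then the weights converge in $L^1(\mu)$ almost surely, and $\phi_\X(B_n;\cdot)\to\phi_\X(B;\cdot)$ boundedly and in $\mu$-measure. This gives continuity.

A kernel of order three is obtained by replacing $\phi_\X$ with the indicator that $s_B$ lies between $s_{\X_2}$ and $s_{\X_3}$. Where that happens,
$$(s_B-s_{\X_1})^2\le(s_{\X_2}-s_{\X_1})^2+(s_{\X_3}-s_{\X_1})^2 .$$
So the kernel is at most $[\rho_2(\X_2,\X_1)^2+\rho_2(\X_3,\X_1)^2]/\rho_2(B,\X_1)^2$. Dominated convergence gives P4b.

(iv) The angle is continuous at pairs of non-zero vectors. It tends to $0$ when the two vectors go to infinity with a fixed difference. This gives continuity and P4b.

Let $(\psi_i)$ be an orthonormal basis of $L^2(\mu)$. Let $Z=(Z_i)$ be a sequence of independent standard Gaussian variables, independent of $\X$, and put $W_n(g)=\sum_{i\le n}Z_i\langle g,\psi_i\rangle$. A uniformly random hyperplane through the origin separates two non-zero vectors with probability equal to their angle divided by $\pi$. Therefore
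$$\E[\sgn W_n(g)\,\sgn W_n(g')]\to1-2\angle(g,g')/\pi$$
for non-zero $g,g'$. By dominated convergence and Fubini's theorem,
$$1-2D_\angle(B;\X)=\lim_n\E\Bigl[\bigl(\E[\sgn W_n(s_\X-s_B)\mid Z]\bigr)^2\Bigr].$$
Let $\X$ be functionally symmetric about $A$. Given $Z$, the variable $Y=W_n(s_\X-s_A)$ is symmetric about $0$. For such $Y$ and any real $y$, the quantity $|\E\sgn(Y-\lambda y)|$ vanishes at $\lambda=0$ and is non-decreasing in $\lambda\ge0$. Take $y=W_n(s_B-s_A)$. We conclude that $D_\angle(A;\X)=1/2$ and that $D_\angle((1-\lambda)A+\lambda B;\X)$ is non-increasing in $\lambda\in[0,1]$.
\end{proof}

\end{document}
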